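# ON THE SIZE OF ABS-LINEAR FORMULATIONS THAT SATISFY THE LIKQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality conditions of Hegerhorst-Schultchen and Steinbach for abs-normal NLPs rest on the linear independence kink qualification (LIKQ). We ask how many switching variables are needed to restore the LIKQ by reformulating a degenerate linear program. Auxiliary variables and nonconvex feasible sets are allowed. We require affine data, the LIKQ at every feasible point, and no spurious local minimizers for almost every linear objective. For a polytope with $3k$ inequalities whose active Jacobians have rank defect at most one, we prove that at least $2^{k-3}$ switching variables are needed. This is optimal up to a factor $4k$. For spanning trees on $N$ nodes the least number is $N^{N-o(N)}$. Formulations in this class can be exponentially smaller than nondegenerate linear ones: we construct one with $O(d^6)$ switching variables for every hypersimplex in $\mathbb R^d$. We also show that the first lower bound fails for smooth nonlinear data.

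*Key words and phrases.* Abs-normal form, linear independence kink qualification, degeneracy, extended formulations, lower bounds.

## 1. Introduction

Griewank and Walther [2] derived optimality conditions for unconstrained problems in abs-normal form, and Hegerhorst-Schultchen and Steinbach [5] extended them to NLPs. Under the LIKQ a single multiplier vector serves all branch problems. If all functions are affine, the resulting first order conditions characterize local minimizers [5, Theorems 29 and 54]. Without a kink qualification, testing first order minimality is co-NP-complete [10].

The LIKQ depends on the description of the feasible set. One may therefore try to widen the scope of the theory by reformulation. This is done in [5, Sect. 2.2], where $h(x)\ge0$ becomes $h(x)-|w|=0$; see [4] for the effect on other kink qualifications. Such slacks preserve linear independence but do not create it. Here we study the cost of creating it for linear programs.

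The closest earlier work is by Kaibel and Walter [6]. They consider *simple extensions*, that is, simple polytopes that project onto a given polytope. They show that a simple extension of a hypersimplex needs as many facets as the hypersimplex has vertices, and that $2^{N-o(N)}$ facets are needed for spanning trees on $N$ nodes. Their arguments use convexity, which an abs-normal formulation need not have.

For the nonconvex formulations of Definition 2 we obtain the following results.

- A rank defect of one can force exponentially many switching variables (Theorem 12). Spanning trees need $N^{N-o(N)}$ (Theorem 13).
- Hypersimplices need only polynomially many (Theorem 15). Thus lower bounds for simple extensions do not carry over to our setting.
- Theorem 12 depends on the data being affine (Theorem 17).

For the lower bounds we follow switching variables along a random walk on the polytope. Their directions change only by multiples of the edge traversed, much as for the connections on graphs in [3]. The final count is an instance of Little's law [8].

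Sect. 2 defines the formulations, and Sect. 3 shows which switching variables must stay active along an edge. Lower bounds are proved in Sect. 4 and upper bounds in Sect. 5. Sect. 6 lists open questions.

*Notation.* We write $z^\pm=\max(\pm z,0)$. For a polytope $P$ and $\xi\in P$, the tangent cone is $T(\xi)=\operatorname{cone}(P-\xi)$. The linear space parallel to a face $F$ is $\operatorname{lin}F$. The dual of a cone $K$ is $K^*=\{f: f^Tg\ge0\ \text{for all } g\in K\}$, and $K$ is *pointed* if it contains no line.

## 2. Problem Formulation

### 2.1. Abs-Linear Systems

**Definition 1** (Abs-Linear System). An *abs-linear system* with $s$ switching variables has the form
$$c_{\mathcal E}(x,|z|)=0,\qquad c_{\mathcal Z}(x,|z|)=z,\qquad x\in\mathbb R^n,\ z\in\mathbb R^s,\tag{1}$$
where $c_{\mathcal E}$ and $c_{\mathcal Z}$ are affine and $\partial_2c_{\mathcal Z}$ is strictly lower triangular. Its feasible set is $\Omega$. The active switching set at $\omega\in\Omega$ is $\alpha(\omega)=\{i:z_i=0\}$.

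Given $\omega$, replace each $|z_i|$ by $\sigma_iz_i$, where $\sigma=\operatorname{sign}z(\omega)\in\{-1,0,1\}^s$, and solve the switching system for $z$. The *LIKQ* holds at $\omega$ if the gradients with respect to $x$ of the components of $c_{\mathcal E}$ and of the active $z_i$ are linearly independent [5, Definition 11].

We also use an equivalent form. System (1) is a system of linear equations in $(x,z^+,z^-)$ together with $0\le z^+\perp z^-\ge0$, and we identify $\Omega$ with its solution set in these variables. Call $x$ and the positive components of $z^\pm(\omega)$ the *free variables* at $\omega$. By [5, Lemma 45], the LIKQ holds at $\omega$ if and only if the columns of the free variables form a matrix of full row rank.

### 2.2. LIKQ Formulations

**Definition 2** (LIKQ Formulation). An *LIKQ formulation* of a polytope $P\subset\mathbb R^d$ consists of an abs-linear system and an affine function $\pi$ of $(x,|z|)$ such that

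- (F1) $\operatorname{conv}\pi(\Omega)=P$;
- (F2) the LIKQ holds at every point of $\Omega$;
- (F3) for Lebesgue almost every $f\in\mathbb R^d$, every local minimizer of $f^T\pi$ on $\Omega$ is a global minimizer.

We denote by $\kappa(P)$ the least number of switching variables in an LIKQ formulation of $P$.

Variables $x$ and equality constraints are not counted. Adding variables $\xi=\pi(x,|z|)$ preserves the LIKQ and makes the objective smooth, as required in [5]. Condition (F3) says that the first order conditions of [5] certify optimality on $P$ for almost every objective. It is a weak form of the property "local $\Rightarrow$ local" in [7].

Applying absolute value slacks to a simple extension with $s$ facets gives an LIKQ formulation with $s$ switching variables. In particular, $\sum_v|z_v|=1$, $z=x$ and $\pi=\sum_v|z_v|\,v$, with $v$ running over the vertices, show that
$$\kappa(P)\le\text{number of vertices of }P.\tag{2}$$

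**Example 3.** For $k,q\ge2$ let $P_{k,q}$ be the set of $(h,p)\in\mathbb R^k\times\mathbb R^{k\times q}$ with
$$h,p\ge0,\qquad h_r+\sum_{a=1}^qp_{ra}=1\quad(r=0,\dots,k-1),\qquad\sum_{r}h_r=1.\tag{3}$$
The system is totally unimodular, so its vertices are its $0/1$ solutions. A vertex has one *marked* row $r$ with $h_r=1$, and every other row $r'$ has a *label* $a$ with $p_{r'a}=1$. There are $kq^{k-1}$ vertices.

At every feasible point each of the $k$ row equations contains a positive variable. Deleting the last equation therefore leaves linearly independent active gradients. Thus the slack formulation of (3) has $k(q+1)$ switching variables, satisfies (F1) and (F3), and has rank defect at most one everywhere.

**Example 4.** For $1\le k<d$, the hypersimplex $\Delta_{d,k}=\{\xi\in[0,1]^d:\sum_i\xi_i=k\}$ also has rank defect at most one in this description. Every simple extension of it has at least $\binom dk$ facets [6].

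## 3. Locked Switching Variables

Throughout this section we fix an LIKQ formulation of $P$. We write $\pi'$ for the linear part of $\pi$, and $\Omega_F=\Omega\cap\pi^{-1}(F)$ for a face $F$.

Let $\omega\in\Omega$, and let $N(\omega)$ be the space of solutions of the homogeneous equations that are supported on the free variables. For each $i\in\alpha(\omega)$, the LIKQ provides a homogeneous solution $d_i^+$ with $z_i^+=1$ whose other non-free components vanish. It is unique modulo $N(\omega)$. Define $d_i^-$ in the same way. The feasible points near $\omega$ are exactly the points
$$\omega+\nu+\sum_{i\in\alpha(\omega)}\bigl(z_i^+d_i^++z_i^-d_i^-\bigr)\tag{4}$$
with small $\nu\in N(\omega)$ and small $z_i\in\mathbb R$.

**Definition 5** (Kink Vectors). The *kink vectors* of $i\in\alpha(\omega)$ are $g_i^\pm(\omega)=\pi'd_i^\pm$. They are unique modulo $V(\omega)=\pi'N(\omega)$. We set
$$K(\omega)=V(\omega)+\operatorname{cone}\{g_i^+(\omega),\,g_i^-(\omega):i\in\alpha(\omega)\}.$$

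By (4), $\omega$ is a local minimizer of $f^T\pi$ if and only if $f\in K(\omega)^*$. This is the primal form of tangential stationarity and normal growth. Since $\pi(\Omega)\subset P$, we also have $K(\omega)\subset T(\pi(\omega))$.

Let $\omega\in\Omega_F$, and let $\varphi$ be a linear function whose set of minimizers on $P$ is $F$. Small steps from $\pi(\omega)$ along a kink vector or along $V(\omega)$ stay in $P$. Hence
$$V(\omega)\subset\operatorname{lin}F,\qquad\varphi(g_i^\pm)\ge0,\qquad\varphi(g_i^\pm)=0\iff g_i^\pm\in\operatorname{lin}F.\tag{5}$$
In particular, the kink vectors are unique if $\pi(\omega)$ is a vertex.

**Lemma 6.** *If $K(\omega)$ is pointed, then $\pi(\omega)$ is a vertex and $K(\omega)=T(\pi(\omega))$.*

*Proof.* The cone $K(\omega)$ is polyhedral and pointed, so $K(\omega)^*$ has nonempty interior. By (F1) and (F3), almost every $f\in K(\omega)^*$ lies in $T(\pi(\omega))^*$. Taking closures gives $K(\omega)^*\subset T(\pi(\omega))^*$, hence $T(\pi(\omega))\subset K(\omega)$. The two cones are therefore equal. Only vertices have pointed tangent cones. □

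**Definition 7** (Locked Switching Variable). Let $\omega\in\Omega_F$. An index $i$ is *$F$-locked* at $\omega$ if $i\in\alpha(\omega)$ and neither $g_i^+(\omega)$ nor $g_i^-(\omega)$ lies in $\operatorname{lin}F$.

The next lemma relies on the data being affine.

**Lemma 8** (Persistence). *On each connected component of $\Omega_F$, the set of $F$-locked indices is constant, and so are their kink vectors modulo $\operatorname{lin}F$.*

*Proof.* It suffices to prove local constancy. Let $\omega'\in\Omega_F$ be close to $\omega\in\Omega_F$. Then $\alpha(\omega')\subset\alpha(\omega)$, and variables that are free at $\omega$ are free at $\omega'$. For $i\in\alpha(\omega')$, the vectors $d_i^\pm$ chosen at $\omega$ are therefore valid choices at $\omega'$. By (5), $g_i^\pm(\omega')\equiv g_i^\pm(\omega)$ modulo $\operatorname{lin}F$.

It remains to show that indices which are $F$-locked at $\omega$ are active at $\omega'$. Write $\omega'$ in the form (4) and apply $\varphi\circ\pi$. This gives
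$$0=\sum_{i\in\alpha(\omega)}\bigl(z_i^+\varphi(g_i^+)+z_i^-\varphi(g_i^-)\bigr).$$
By (5), all terms are nonnegative and $z_i=0$ for every $F$-locked $i$. □

**Lemma 9** (Edges). *Let $E=[v,u]$ be an edge of $P$, let $e=u-v$, and let $\omega\in\Omega$ with $\pi(\omega)=v$.*

*(a) Some $\{v\}$-locked index at $\omega$ has a kink vector that is a positive multiple of $e$.*

*(b) The component of $\omega$ in $\Omega_E$ contains a point $\omega'$ with $\pi(\omega')=u$.*

*Proof.* (a) Every active index that is not $\{v\}$-locked has a zero kink vector. For each such index choose one corresponding direction $d_i^\pm$, and take a small step along the sum of these directions. At the new point $\tilde\omega$ we still have $\pi(\tilde\omega)=v$. Exactly the locked indices remain active, with the same kink vectors. They generate $K(\tilde\omega)\subset T(v)$, which is pointed and thus equals $T(v)$ by Lemma 6. The extreme ray $\mathbb R_+e$ must contain one of the generators.

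(b) The set $\Omega_E$ is a finite union of polyhedra, and so is the component of $\omega$. The bounded function $e^T\pi$ therefore attains its maximum on this component at some $\omega'$. Directions in $N(\omega')$, and directions $d_i^\pm$ with $g_i^\pm\in\mathbb Re$, stay in $\Omega_E$. By maximality, $V(\omega')=\{0\}$ and every kink vector in $\mathbb Re$ is a nonpositive multiple of $e$. All other kink vectors satisfy $\varphi>0$, by (5) for $F=E$.

Thus $K(\omega')$ is pointed and does not contain $e$. By Lemma 6, $\pi(\omega')$ is a vertex of $E$ whose tangent cone does not contain $e$. This vertex is $u$. □

## 4. Lower Bounds

Lemma 9(a) shows that $2s$ is at least the number of edges at any vertex. For $P_{k,q}$ this number is only $(k-1)(2q-1)$, so an exponential bound needs a global argument. Each step along an edge locks a new index. We construct walks on which such indices stay locked for a long time.

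### 4.1. Random Walks

Consider an infinite random walk $v_0,v_1,\dots$ along edges of $P$, with steps $e_t=v_t-v_{t-1}$. We assume that $v_t$ is drawn uniformly from a set of $q\ge2$ neighbors of $v_{t-1}$. This set may depend on the history $v_0,\dots,v_{t-1}$.

**Definition 10** (Rigid Walk). Let $L\ge1$. The walk is *$L$-rigid* if the following conditions hold.

- (W1) Any $L$ consecutive steps are linearly independent.
- (W2) For every history $v_0,\dots,v_t$ and every $g\in T(v_t)\setminus\{0\}$, there is at most one continuation $v_{t+1},\dots,v_{t+\ell}$, among those of all lengths $1\le\ell\le L$, such that
$$g=\sum_{j=1}^\ell\lambda_je_{t+j}\quad\text{with }\lambda_j\in\mathbb R,\ \lambda_\ell\ne0.\tag{6}$$

**Theorem 11** (General Lower Bound). *If $P$ admits an $L$-rigid walk with $q$ choices per step, then $\kappa(P)\ge\frac12(q-1)q^{L-1}$.*

*Proof.* Fix an LIKQ formulation with $s$ switching variables. Choose $\omega_0$ with $\pi(\omega_0)=v_0$, and obtain $\omega_t$ with $\pi(\omega_t)=v_t$ from $\omega_{t-1}$ by Lemma 9(b). Every choice at time $t$ is made as a function of $v_0,\dots,v_t$.

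Let $I_t$ be the set of $\{v_t\}$-locked indices at $\omega_t$. Their kink vectors $g_{t,i}^\pm$ are nonzero and lie in $T(v_t)$. An index $i\in I_{t-1}$ *survives* step $t$ if neither of the vectors $g_{t-1,i}^\pm$ lies in $\mathbb Re_t$. Otherwise it is *lost* at step $t$. By Lemma 8, a survivor satisfies
$$i\in I_t,\qquad g_{t,i}^\pm-g_{t-1,i}^\pm\in\mathbb Re_t.\tag{7}$$
Consequently, if $i\in I_t$ is first lost at step $t+\ell$, then one of $g_{t,i}^\pm$ has the form (6).

For $t\ge1$, Lemma 9(a) provides $i_t\in I_t$ with a kink vector that is a positive multiple of $-e_t$. By (7), $i_t$ is not a survivor of step $t$. Let $\tau(t)\le\infty$ be the first step after $t$ at which $i_t$ is lost. Call $t$ *good* if $\tau(t)\ge t+L$.

By (W1), the kink vector parallel to $e_t$ cannot have the form (6) with $\ell<L$. By (W2), the other kink vector can do so only if $v_{t+1}$ takes one prescribed value. Thus $t$ is good with probability at least $1-1/q$.

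If $t<t'$ and $i_t=i_{t'}$, then $\tau(t)\le t'<\tau(t')$, because this index is not a survivor of step $t'$. Fix a horizon $H$. It follows that the pairs $(i_t,\tau(t))$ with $t\le H$ are distinct, and that at most $s$ of them have $\tau(t)>H$. Every other good $t\le H$ yields a pair $(i,\tau)$ with $L<\tau\le H$ such that
$$i\in I_{\tau-L},\ \text{ and after time }\tau-L\text{ the index } i\text{ is first lost at step }\tau .$$
Fix $(i,\tau)$ and condition on the history up to time $\tau-L$. By (W2), this event requires the next $L$ steps to follow one of at most two continuations. Its probability is at most $2q^{-L}$.

Taking the expected number of good times gives
$$(1-1/q)\,H\le s+2sq^{-L}H .$$
Divide by $H$ and let $H\to\infty$. □

### 4.2. Rank Defect One

We return to Example 3.

**Theorem 12** (Cost of a Single Rank Defect). *For all $k,q\ge2$,*
$$\tfrac12(q-1)\,q^{k-2}\le\kappa(P_{k,q})\le k\,q^{k-1}.$$
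*In particular, $P_{k,2}$ is described by $3k$ inequalities and $\kappa(P_{k,2})\ge2^{k-3}$.*

*Proof.* The upper bound is (2). For the lower bound, let each step move the mark from row $r$ to row $r+1 \bmod k$ and give row $r$ a uniformly random label. Setting to zero all coordinates that vanish at both vertices leaves a segment, so each step follows an edge. We show that this walk is $(k-1)$-rigid.

By cyclic symmetry, assume that row $0$ is marked at $v_t$. Let $b_1,\dots,b_{k-1}$ be the labels of the other rows. Write $[\,\cdot\,]$ for the unit vector of a coordinate. For $1\le j\le k-1$ we have
$$e_{t+j}=[p_{j-1,a_j}]-[h_{j-1}]+[h_j]-[p_{j,b_j}],$$
where $a_j$ is the random label. The $h$-components prove (W1).

Let $g\in T(v_t)$ have the form (6), and set $\lambda_{\ell+1}=0$. For $1\le j\le\ell$ the $h_j$-component of $g$ is $\lambda_j-\lambda_{j+1}$. It is nonnegative because $h_j=0$ at $v_t$. Hence
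$$\lambda_1\ge\dots\ge\lambda_\ell>0.\tag{8}$$
The continuation can now be read off from $g$:

- The length $\ell$ is the largest $j\le k-1$ with nonzero $h_j$-component.
- The label $a_1$ is the position of the only nonzero $p$-component in row $0$.
- For $1\le j<\ell$, the $p$-part of row $j$ is $\lambda_{j+1}[p_{j,a_{j+1}}]-\lambda_j[p_{j,b_j}]$. If it has a positive entry, the position of that entry is $a_{j+1}$. Otherwise $a_{j+1}=b_j$, by (8).

This proves (W2), and Theorem 11 applies. □

### 4.3. Spanning Trees

Let $\mathrm{ST}_N$ be the convex hull of the incidence vectors of the spanning trees of the complete graph on $N$ nodes.

**Theorem 13** (Spanning Trees). *If $q\ge2$ and $N\ge2q+2$, then*
$$\tfrac12(q-1)\,q^{N-2q-2}\le\kappa(\mathrm{ST}_N)\le N^{N-2}.$$
*Consequently $\kappa(\mathrm{ST}_N)=N^{N-o(N)}$.*

*Proof.* The upper bound follows from (2) and Cayley's formula. For the lower bound, split the nodes into two *hubs* of $q$ nodes each and $k=N-2q$ *terminals* $0,\dots,k-1$. Fix a spanning tree inside each hub. We use trees in which one marked terminal has an edge to each hub, and every other terminal has a single edge, leading to a hub. One of the two edges of the marked terminal is called *old*.

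Suppose terminal $r$ is marked. A step deletes its old edge and joins terminal $r+1\bmod k$ to a uniformly random node of the hub to which it is not yet attached. That terminal becomes marked, and its previous edge becomes old. The two trees differ by one exchange, so they are adjacent vertices of $\mathrm{ST}_N$.

Assume that terminal $0$ is marked at $v_t$. Let $o_0$ be its old edge and $o_j$ the edge of terminal $j\ge1$. For $1\le j\le k-1$ we have $e_{t+j}=[y_j]-[o_{j-1}]$, where the new edge $y_j$ at terminal $j$ does not belong to the tree $v_t$. The $y_j$-components prove (W1).

Let $g\in T(v_t)$ have the form (6), and set $\lambda_{\ell+1}=0$. For $1\le j\le\ell$, the components of $g$ on the edges at terminal $j$ sum to $\lambda_j-\lambda_{j+1}$. This sum is nonnegative, because the terminal has degree one in $v_t$ and degree at least one in every spanning tree. Thus (8) holds. The edges outside $v_t$ in the support of $g$ are therefore exactly $y_1,\dots,y_\ell$, which proves (W2).

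Theorem 11 with $L=k-1$ gives the lower bound. The last assertion follows with $q=\lfloor N/\ln N\rfloor$. □

## 5. Upper Bounds

We now show that the rank defect of Example 4 can be removed at polynomial cost. Afterwards we return to Example 3 with nonlinear data.

### 5.1. Logical Constraints

The following lemma uses the standard argument that generic right-hand sides remove degeneracy; compare [9].

**Lemma 14.** *Consider an abs-linear system with feasible set $\Omega_0$ and affine functions $\psi_1,\dots,\psi_M$ of $(x,|z|)$. Let $\Phi_\varepsilon$ be a formula built with "and" and "or" from the inequalities $\psi_\nu+\varepsilon_\nu\ge0$, each occurring once. For almost every $\varepsilon\in\mathbb R^M$ there is an abs-linear system with $M$ additional switching variables such that:*

*(a) its feasible set projects onto $\{\omega\in\Omega_0:\Phi_\varepsilon\text{ holds}\}$, and the projection onto this set is open;*

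*(b) it satisfies the LIKQ at every feasible point whose projection satisfies the LIKQ for the original system.*

*Proof.* Write the formula as a binary tree with leaf values $\psi_\nu+\varepsilon_\nu$. Replace "and" by $\min$ and "or" by $\max$. A node whose children have values $\beta_1,\beta_2$ has value $\frac12(\beta_1+\beta_2\mp|z_i|)$, with a new switching variable $z_i=\beta_1-\beta_2$. For the root value $\Psi$ add the equation $\Psi-|u|=0$, where $u$ is a new variable and the last switching variable. Then (a) holds, since nearby points can be lifted by keeping the sign of $u$.

For (b), fix a signature $\sigma$ of the enlarged system and replace each $|z_i|$ by $\sigma_iz_i$. The original equations and the original active switching variables define an affine space $U$ that does not depend on $\varepsilon$.

The value and the switching variable of a node determine the values of its children. Hence $\Psi$ and the $M-1$ switching variables of the tree are linearly independent linear forms in the leaf values. Exactly one row of the active Jacobian has a nonzero entry in the column of $u$, and this row can be ignored. The other new rows belong to equations
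$$\Lambda(\psi(x)+\varepsilon)=0,$$
where $\Lambda$ depends only on $\sigma$ and has full row rank.

Suppose the original rows are independent but the LIKQ fails. Then there is $\eta\ne0$, depending only on $\sigma$, such that $\eta^T\Lambda\psi$ is constant on $U$. Feasibility then confines $\varepsilon$ to a hyperplane. There are finitely many signatures, so (b) holds outside finitely many hyperplanes. □

### 5.2. Hypersimplices

**Theorem 15** (Hypersimplices). *For $1\le k<d$ we have $\kappa(\Delta_{d,k})=O(d^6)$. In the formulation constructed below, every local minimizer of $f^T\pi$ is global whenever the entries of $f$ are pairwise distinct.*

The construction describes a neighborhood of one vertex by its edge directions and then permutes the coordinates. The permutation changes by a transposition in the middle of each edge.

*Proof.* **The system.** Let $A,B$ be disjoint index sets with $|A|=k$ and $|B|=d-k$. We use variables $t_{ab}\ge0$ for $a\in A$, $b\in B$, each written as the absolute value of a free variable. We also use a real matrix $w$ with rows $1,\dots,d$ and columns $c\in A\cup B$. Set
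$$y_a=1-\sum_bt_{ab},\qquad y_b=\sum_at_{ab},\qquad\xi_i=\sum_cw_{ic}^+-4,$$
let $\pi=\xi$, and impose
$$\sum_iw_{ic}^+=4+y_c\qquad(c\in A\cup B).\tag{9}$$
Then $\sum_i\xi_i=k$. This system has $O(d^2)$ switching variables. It satisfies the LIKQ wherever every column of $w$ has a positive entry.

We add the requirement that (C) holds, and that (R) or one of the conditions (S$_{ijab}$) holds, where $i\ne j$, $a\in A$, $b\in B$.

**(C)** For some pair $(a,b)$, the entries of $t$ other than $t_{ab}$ have sum at most $\frac1{100}$. Such a pair is called *admissible*.

**(R)** All entries of $t$ are at most $\frac25$. Every entry of $w$ satisfies $w_{lc}\ge3$ or $|w_{lc}+1|\le\frac1{30}$. Every row has an entry $\ge3$.

**(S$_{ijab}$)** With $\mu=\min(\xi_j-\frac15,\ \frac35-\xi_j)$ we have
$$t_{ab}\ge\tfrac1{20},\qquad w_{ia}\ge\tfrac12,\qquad w_{jb}\ge\tfrac12,\tag{10}$$
$$|w_{ja}-(10\xi_j-3)|\le12\mu,\qquad|w_{ib}-(10\xi_j-3)|\le12\mu,\qquad w_{ja}-w_{ib}\le\tfrac1{10}.\tag{11}$$
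All other entries in rows $i,j$ or columns $a,b$ satisfy
$$|w_{lc}+1|\le\mu.\tag{12}$$
Every remaining entry satisfies $w_{lc}\ge3$ or (12), and every row other than $i,j$ has an entry $\ge3$.

Each bound on an absolute value is a conjunction of at most four affine inequalities. The whole requirement is thus a formula with $O(d^6)$ inequalities, counted with repetitions. We apply Lemma 14 with perturbations of size at most $\delta$, where $\delta>0$ is sufficiently small in terms of $d$.

From now on all conditions are the perturbed ones, and $\approx$ means equality up to $O(\delta)$. Entries satisfying the condition $w_{lc}\ge3$ in (R) or (S$_{ijab}$) are called *large*. Entries satisfying the condition on $|w_{lc}+1|$ are called *closed*. Closed entries are negative, since $\mu\le\frac15$.

**Conditions (F1) and (F2).** Under (C) and (R) we have $y\in[0,1]^d$. By (9), each column has at most one large entry. The large entries therefore match rows and columns bijectively, and they equal $4+y_c$. Hence $\xi$ is a permutation of $y$.

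Under (C) and (S$_{ijab}$), only $(a,b)$ can be admissible. The numbers
$$\rho=\sum_{b'\ne b}t_{ab'},\qquad\gamma=\sum_{a'\ne a}t_{a'b}$$
lie in $[0,\frac1{100}+\delta]$, and $y_c\in[0,1]$ for $c\ne a,b$. As before, the rows other than $i,j$ are matched with the columns other than $a,b$, and the matched values $\xi_l$ and $y_c$ agree. By (11), $\xi_j$ lies in $[\frac15,\frac35]$ up to $O(\delta)$. Moreover,
$$\xi_i=1-\rho+\gamma-\xi_j.\tag{13}$$

In both cases $\xi\in\Delta_{d,k}$, and every column has a positive entry. Every vertex is attained with $t=0$ and a suitable matching. This proves (F1), and Lemma 14(b) gives (F2).

**Condition (F3).** Let $f$ have pairwise distinct entries. The projection to the variables $(t,w)$ is open onto its image, so it suffices to consider a local minimizer $(t,w)$.

*Step 1: If (S$_{ijab}$) holds, then $\mu\approx0$.* Keep the large entries and all entries of $t$ except $t_{ab}$ fixed. Regard $\xi_j$, $w_{ja}$, $w_{ib}$ and the closed entries as parameters. Conditions (11) and (12) define a convex polytope $Q$ in these parameters. Define $\xi_i$ by (13) and set
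$$t_{ab}=\xi_j-\gamma+w_{ib}^+-w_{ja}^+,\qquad w_{ia}=4+\xi_i-w_{ib}^+,\qquad w_{jb}=4+\xi_j-w_{ja}^+.\tag{14}$$
On $Q$ we have
$$t_{ab}\ge\tfrac15-\tfrac1{100}-\tfrac1{10}-O(\delta),\qquad w_{ja},\,w_{ib}\le\tfrac{17}5+O(\delta).$$
So (10) holds on all of $Q$. Substitution shows that (9) and the definition of $\xi$ hold as well, and $(a,b)$ stays admissible. Thus (14) maps $Q$ continuously into the feasible set, and the image contains our minimizer.

On $Q$ the objective equals $(f_j-f_i)\xi_j$ plus a constant. By convexity, $\xi_j$ is minimal or maximal on $Q$ at the minimizer. Every value of $\xi_j$ with $\mu\ge\delta$ occurs in $Q$: put the other parameters at the centers of their intervals. Hence $\mu\approx0$.

*Step 2: Condition (R) holds.* Suppose that (S$_{ijab}$) holds. By Step 1, either $\xi_j\approx\frac35$ or $\xi_j\approx\frac15$, and all closed entries are $\approx-1$.

In the first case, (11), (13) and (14) give
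$$w_{ja}\approx w_{ib}\approx3,\qquad|\xi_i-\tfrac25|\le\tfrac1{100}+O(\delta),\qquad w_{ia}\approx1+\xi_i,\qquad w_{jb}\approx\tfrac85.$$
We check (S$_{jiab}$). Its value of $\mu$ is at least $0.19-O(\delta)$. Both $w_{ia}$ and $w_{jb}$ are within distance $1$ of $10\xi_i-3$, and $w_{ia}<w_{jb}$. This gives its version of (11), and its other conditions hold with a fixed margin. So (S$_{jiab}$) holds, contradicting Step 1.

In the second case, $w_{ja}\approx w_{ib}\approx-1$. By (14), $w_{ia},w_{jb}\ge4$ and $t_{ab}\le\frac15+O(\delta)$. Hence (R) holds.

*Step 3: $t=0$.* Suppose $t\ne0$. There is an admissible pair with $t_{ab}>0$. Indeed, if an admissible pair has a zero entry, then the sum of all entries is at most $\frac1{100}+\delta$. Removing a largest entry leaves at most $(1-d^{-2})(\frac1{100}+\delta)<\frac1{100}-\delta$, so its pair is admissible too.

Let rows $i,j$ be matched with columns $a,b$, respectively. Varying $t_{ab}$ and adjusting $w_{ia},w_{jb}$ by (9) changes the objective at the rate $f_j-f_i\ne0$. Thus $t_{ab}$ must be at its upper bound in (R), and $\xi_j=t_{ab}+\gamma$ lies in $[0.4,0.41]$ up to $O(\delta)$.

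We check (S$_{ijab}$). Here $\mu\ge0.19-O(\delta)$. The entries $w_{ja}$ and $w_{ib}$ are within distance $2.1+\frac1{30}+O(\delta)$ of $10\xi_j-3$, whereas $12\mu\ge2.28-O(\delta)$. They differ by at most $\frac1{15}+O(\delta)$. The other conditions also hold with a fixed margin. So (S$_{ijab}$) holds, again contradicting Step 1.

*Step 4: The minimizer is global.* Since $t=0$, the point $\xi$ is a vertex and each $t_{ab}$ can be increased. Local minimality gives $f_j\ge f_i$ whenever $\xi_i=1$ and $\xi_j=0$. Hence $\xi$ minimizes $f$ on $\Delta_{d,k}$. □

**Remark 16.** One can strengthen (F1) to $\pi(\Omega)=P$ at the cost of a factor $D=\dim P\ge1$. By Lemma 9(b), $\pi(\Omega)$ contains all edges of $P$. By a theorem of Dobbins [1], every point of a $D$-dimensional polytope is the mean of $D$ points on its edges. The product of $D$ copies of a formulation, with the mean of their maps $\pi$, therefore has image $P$. It inherits (F2) and (F3). For hypersimplices this gives $O(d^7)$ switching variables.

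### 5.3. Nonlinear Data

**Theorem 17** (Smooth Formulation). *Suppose that $\pi$ in Definition 2 may be any $C^\infty$ function of $(x,|z|)$. Then $P_{k,q}$ has a formulation with $2kq$ switching variables in which $\pi(\Omega)=P_{k,q}$, the LIKQ holds everywhere, and all local minimizers are global for every linear objective.*

*Proof.* Choose $\chi\in C^\infty(\mathbb R,[0,1])$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi(1)=1$. Take $t,y\in\mathbb R_+^{k\times q}$, written as absolute values of free variables, with $\sum_{r,a}t_{ra}=1$ and $\sum_ay_{ra}=1$ for each $r$. This is a product of simplices, and the LIKQ holds. Define $\pi$ by
$$h_r=\sum_at_{ra},\qquad p_{ra}=\chi(h_r)\sum_{r'\ne r}t_{r'a}+(1-\chi(h_r))(1-h_r)\,y_{ra}.$$
The image satisfies (3).

For given $h$, let $r_*$ maximize $h_r$. Then $\chi(h_r)=\chi'(h_r)=0$ for $r\ne r_*$. A point $(h,p)\in P_{k,q}$ is attained by choosing $y$ with $p_{ra}=(1-h_r)y_{ra}$ and setting $t_{ra}=h_ry_{r_*a}$.

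Consider an objective $\sum_rf_rh_r+\sum_{r,a}f_{ra}p_{ra}$. Using the row equations, we may assume $\min_af_{ra}=0$ for each $r$. The objective becomes
$$\sum_rf_rh_r+\sum_r\chi(h_r)A_r+\sum_r(1-\chi(h_r))(1-h_r)B_r,\tag{15}$$
where $A_r=\sum_{r'\ne r}\sum_af_{ra}t_{r'a}\ge0$ and $B_r=\sum_af_{ra}y_{ra}\ge0$.

Let $(t,y)$ be a local minimizer, and choose $a_*$ with $f_{r_*a_*}=0$. For fixed $h$, expression (15) is affine in $(t,y)$. Its last two sums vanish if $t$ is concentrated in column $a_*$ and each row of $y$ is concentrated on a zero coefficient. Hence every term of these sums vanishes at the local minimizer.

Let $r_0$ minimize $f_r$, and move $t$ towards the unit matrix entry $(r_0,a_*)$. The last two sums in (15) have derivative zero in this direction:

- If $\chi(h_r)=0$, then $\chi'(h_r)=0$. Otherwise $r=r_*$ and $A_r=0$, and $A_r$ stays zero.
- If $B_r=0$, its term stays zero. Otherwise $\chi(h_r)=1$, and hence $\chi'(h_r)=0$.

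Local minimality now gives $f_{r_0}\ge\sum_rf_rh_r$. The objective value is therefore $f_{r_0}$, which is the global minimum. □

## 6. Conclusion and Outlook

Abs-linear reformulation can bring degenerate problems within reach of the conditions in [5] even when every simple extension is exponentially large. It cannot always do so at polynomial cost. The polytopes $\Delta_{d,k}$ and $P_{k,q}$ both have short descriptions with rank defect at most one, yet only the first family has LIKQ formulations of polynomial size. A theory that covers $P_{k,q}$ with small, affine formulations free of spurious minimizers must therefore accept dependent active gradients.

Two questions remain open. Theorem 15 makes no claim for objectives with equal entries, and we do not know whether polynomial size is possible if (F3) is required for all objectives. We also do not know whether spanning trees have abs-linear formulations of polynomial size when (F2) is relaxed to a bounded rank defect.
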